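# Optimal kernels in fractional variational problems with free terminal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar variational problems containing a Caputo derivative of order $\alpha\in(0,1)$ with respect to a kernel $\psi$, and we let the kernel be one of the unknowns. A kernel is stationary exactly when the Lagrangian is pointwise stationary in its derivative argument, from the moment the trajectory starts to move. We then describe all kernels that give a trajectory the same derivative. Suppose that the trajectory and one such kernel are smooth, and that the turning points are finite in number, interior and nondegenerate. Then these kernels form a real analytic manifold, whose dimension is a signed count of the turning points. As the terminal time grows, the dimension performs a nonnegative walk from $0$ with steps $\pm1$, and every finite walk of this kind occurs. The proofs rest on a bilinear support theorem.

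**Mathematics Subject Classification 2010:** 26A33, 49K05, 45D05, 47A53.

**Keywords:** Fractional calculus, optimal kernel, free terminal time, turning point, Fredholm index.

## 1 Introduction

Throughout, $\alpha\in(0,1)$, $c_\alpha:=\alpha/\Gamma(1-\alpha)$, and trajectories are real valued. A *kernel* on $[a,T]$ is a function $\psi\in C^1[a,T]$ with $\psi'>0$. Only its increments matter, so we require $\psi(a)=0$. The set of kernels is denoted by $\mathcal K_T$. The fractional integral and the Riemann–Liouville derivative with respect to $\psi$ are (see [14])
$$I_{a+}^{\alpha,\psi}f(t):=\frac1{\Gamma(\alpha)}\int_a^t\frac{\psi'(s)f(s)}{(\psi(t)-\psi(s))^{1-\alpha}}\,ds,\qquad D_\psi f:=\frac1{\psi'}\frac{d}{dt}I_{a+}^{1-\alpha,\psi}f .$$
When $\psi'=1$ we write $I^\alpha$ and $D$.

**Definition 1** ([1]). The Caputo derivative of $x\in C^1[a,T]$ with respect to $\psi$ is
$${}^CD_{a+}^{\alpha,\psi}x(t):=\frac1{\Gamma(1-\alpha)}\int_a^t\frac{x'(s)}{(\psi(t)-\psi(s))^{\alpha}}\,ds .$$

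We write $H^\sigma$ for the Sobolev spaces based on $L^2$. For $f\in H^1$ we have Marchaud's formula [14, §13]
$$D_\psi f(t)=\frac{f(t)}{\Gamma(1-\alpha)\psi(t)^\alpha}+c_\alpha\int_a^t\frac{f(t)-f(s)}{(\psi(t)-\psi(s))^{1+\alpha}}\,\psi'(s)\,ds.\tag{1}$$
On a bounded interval, $H^\alpha$ is preserved by $C^1$ changes of variable and by multiplication with $H^1$ functions. Also,
$$\|fg\|_{H^\alpha}\le C\left(\|f\|_\infty\|g\|_{H^\alpha}+\|g\|_\infty\|f\|_{H^\alpha}\right).$$

For $-\infty\le c<d\le\infty$, let $H^\sigma_{c,d}$ consist of the restrictions to $(-\infty,d)$ of those functions in $H^\sigma(\mathbb R)$ that vanish on $(-\infty,c)$. The Fourier multiplier $\Lambda:=(1+i\xi)^\alpha$ and its inverse are convolutions with distributions supported in $[0,\infty)$. Hence $\Lambda:H^\alpha_{c,d}\to L^2(c,d)$ is an isomorphism. If $(c,d)$ is bounded, then so is $D$, with inverse $I^\alpha$ (cf. [11]), and $D-\Lambda$ is bounded on $L^2(c,d)$.

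Almeida [3] minimizes functionals depending on ${}^CD_{a+}^{\alpha,\psi}x$ with respect to the trajectory, the terminal time and the order. The kernel remains fixed. We ask: *when is a kernel optimal, and how many optimal kernels are there?* Besides [3], the closest works are [5], where the order of a Riemann–Liouville derivative is optimized, and [2], where kernels from a few explicit families are fitted to data numerically. We know of no earlier treatment in which the kernel ranges over all of $\mathcal K_T$.

Section 2.1 contains the support theorem on which the rest depends. In Section 2.2 we characterize the stationary kernels, for every $C^1$ trajectory. Section 2.3 computes the index of a linear equation with turning points. In Section 2.4 we show, for smooth data with nondegenerate turning points, that the kernels producing a given derivative form a manifold, and we find its dimension. Section 2.5 determines how this dimension can vary with the terminal time, and Section 2.6 gives examples.

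## 2 Main results

Let $L:[a,b]\times\mathbb R^2\to\mathbb R$ be continuous, together with $\partial_2L$ and $\partial_3L$. We consider
$$J(x,T,\psi):=\int_a^TL[x](t)\,dt,\qquad [x](t):=\left(t,x(t),{}^CD_{a+}^{\alpha,\psi}x(t)\right),$$
where $x\in C^1[a,b]$ has a prescribed value at $a$, $T\in(a,b]$ and $\psi\in\mathcal K_b$. The function $L$ does not itself depend on $\alpha$ or $\psi$. Local minima refer to the $C^1$ norms of $x$ and $\psi$. When $T$ is fixed, we identify $\psi$ with its restriction to $[a,T]$.

### 2.1 A support theorem

Varying the kernel leads to a bilinear expression that couples the past of one function with the future of another. We show that it can vanish identically only for a trivial reason.

The proof uses the parabolic extension of Bernardis, Martín-Reyes, Stinga and Torrea [6] and of Bucur and Ferrari [7], which follows Caffarelli and Silvestre [8]. Frank and Lenzmann [10] used an extension to obtain oscillation and nondegeneracy results for the fractional Laplacian. Our additional ingredient is a maximum principle for a potential built from one forward and one backward solution.

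**Theorem 1.** Let $0\le c<S$, $z\in L^1(0,S)$ and $p\in L^1(c,S)$. Assume that $z$ does not change sign on $(0,c)$, which is no restriction if $c=0$, and that
$$\lim_{\epsilon\to0}\ \sup_{t\in[c,S]}\iint_{\substack{0<s<t<r<S\\ r-s<\epsilon}}\frac{|z(s)p(r)|}{(r-s)^{1+\alpha}}\,dr\,ds=0.\tag{2}$$
Suppose that
$$Q(t):=\int_0^t\int_t^S\frac{z(s)p(r)}{(r-s)^{1+\alpha}}\,dr\,ds$$
vanishes for almost every $t\in(c,S)$. Then, for each $t\in(c,S)$, either $z=0$ a.e. on $(0,t)$ or $p=0$ a.e. on $(t,S)$.

Condition (2) holds when $z$ and $p$ are bounded, since the integral is then $O(\epsilon^{1-\alpha})$.

*Proof.* **Step 1: the potential.** Set $K(t,\rho):=\rho^\alpha t^{-1-\alpha}e^{-\rho/t}/\Gamma(\alpha)$ for $t>0$, and $K:=0$ for $t\le0$. Define
$$Z(t,\rho):=\int_0^SK(t-s,\rho)z(s)\,ds,\qquad P(t,\rho):=\int_c^SK(r-t,\rho)p(r)\,dr.$$
These functions are smooth on $\mathbb R\times(0,\infty)$. With their derivatives, they decay exponentially as $\rho\to\infty$, uniformly for $t\in[c,S]$. Differentiating $K$ gives
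$$Z_t=\rho Z_{\rho\rho}+(1-\alpha)Z_\rho,\qquad -P_t=\rho P_{\rho\rho}+(1-\alpha)P_\rho.\tag{3}$$
Any two solutions of (3) satisfy
$$\partial_t(\rho^{-\alpha}ZP)=\partial_\rho\left(\rho^{1-\alpha}(PZ_\rho-ZP_\rho)\right).$$
Thus $F(t,\rho):=-\int_\rho^\infty\sigma^{-\alpha}(ZP)(t,\sigma)\,d\sigma$ satisfies
$$F_\rho=\rho^{-\alpha}ZP,\qquad F_t=\rho^{1-\alpha}(PZ_\rho-ZP_\rho).\tag{4}$$
We have $F(S,\cdot)=0$, and $F\to0$ uniformly on $[c,S]$ as $\rho\to\infty$. By Fubini's theorem,
$$F(t,\rho)=-\frac1{\Gamma(\alpha)^2}\int_0^t\int_t^S\frac{z(s)p(r)}{(r-s)^{1+\alpha}}\,\Gamma\left(1+\alpha,\frac\rho{t-s}+\frac\rho{r-t}\right)dr\,ds,$$
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

It follows that $F(t,\rho)\to-\alpha Q(t)/\Gamma(\alpha)$ uniformly on $[c,S]$ as $\rho\to0$. Indeed, the region $r-s<\epsilon$ is controlled by (2). In the remaining region, the set where $\min(t-s,r-t)<\sqrt\rho$ has measure $O(\sqrt\rho)$, and off this set the last factor tends uniformly to $\Gamma(1+\alpha)$. Hence $Q$ is continuous, $Q\equiv0$, and $F\to0$ uniformly as $\rho\to0$.

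Finally, the sign assumption leaves two cases. Either $Z(c,\cdot)\equiv0$, and then $F(c,\cdot)\equiv0$, or $Z(c,\cdot)$ has no zeros.

**Step 2: a generic perturbation.** Call $(\lambda,\mu)\in\mathbb R^2$ *good* if

- $\lambda$ is a regular value of $Z$, and $\mu$ is a regular value of both $P$ and $P(c,\cdot)$;
- $Z_\rho P_\rho\ne0$ wherever $Z=\lambda$ and $P=\mu$.

Almost every pair is good. The first condition follows from Sard's theorem. For the second, let $\lambda$ be a regular value of $Z$. At a point where $Z=\lambda$ and $Z_\rho=0$, (3) gives $Z_t=\rho Z_{\rho\rho}\neq0$. The map $(Z,Z_\rho)$ has Jacobian $Z_tZ_{\rho\rho}\ne0$ there. Such points are therefore isolated, and they exclude only countably many $\mu$. We exchange the roles of $Z$ and $P$ and apply Fubini's theorem.

**Step 3: $F$ vanishes on $[c,S]\times(0,\infty)$.** Suppose not. After changing the sign of $p$ if necessary, $F$ has a positive maximum $m$. Choose a rectangle $R=[c,S]\times[\rho_0,\rho_1]$ that contains a maximum point, with $F\le m/2$ for $\rho=\rho_0$ and $\rho=\rho_1$.

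For a good pair, $\tilde Z:=Z-\lambda$ and $\tilde P:=P-\mu$ solve (3). So (4) defines a corresponding potential $\tilde F$ on $R$, which we normalize to equal $F$ at one corner. As $(\lambda,\mu)\to0$, $\tilde F\to F$ uniformly on $R$. For a small good pair, the maximum of $\tilde F$ is therefore attained either in the interior of $R$, or at a point $(c,\rho)$ with $\rho_0<\rho<\rho_1$ and $\tilde Z(c,\rho)\ne0$.

At an interior maximum, $\tilde Z\tilde P=0$ and $\tilde P\tilde Z_\rho=\tilde Z\tilde P_\rho$. If both factors vanish, both zeros are simple in $\rho$, because the pair is good. If $\tilde Z=0\neq\tilde P$, then $\tilde Z_\rho=0$, and $\tilde Z_{\rho\rho}\ne0$ as in Step 2. The case $\tilde P=0\ne\tilde Z$ is symmetric. In every case $\tilde F_\rho$ has a zero of order exactly two in $\rho$, which is impossible at a maximum.

At a maximum $(c,\rho)$ of the second kind, $\tilde F_\rho=0$ gives $\tilde P=0$, and so $\tilde P_\rho\ne0$. Hence $\tilde F_{\rho\rho}=\rho^{-\alpha}\tilde Z\tilde P_\rho$ is nonzero, and thus negative. By (4), $\tilde F_t=-\rho\tilde F_{\rho\rho}>0$, so $\tilde F$ increases into $R$. This is again a contradiction.

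**Step 4: conclusion.** By (4), $ZP\equiv0$ for $t\in(c,S)$. For fixed $t$ both factors are analytic in $\rho$, so one of them vanishes identically. The substitution $\xi=1/(t-s)$ shows that $\Gamma(\alpha)\rho^{-\alpha}Z(t,\rho)$ is the Laplace transform of $\xi^{\alpha-1}z(t-1/\xi)\mathbf 1_{\xi>1/t}$. Thus $Z(t,\cdot)\equiv0$ forces $z=0$ a.e. on $(0,t)$. In the same way, $P(t,\cdot)\equiv0$ forces $p=0$ a.e. on $(t,S)$. ∎

### 2.2 Optimal kernel

For a fixed kernel, the necessary conditions of [3] are a nonlocal Euler–Lagrange equation and transversality conditions. If the order is free, there is also the equation
$$\int_a^T\partial_3L[x](t)\,\frac{\partial}{\partial\alpha}\,{}^CD_{a+}^{\alpha,\psi}x(t)\,dt=0.\tag{5}$$
Freeing the kernel replaces these by pointwise conditions.

We call $\psi$ *stationary* for $(x,T)$ if $\frac{d}{d\epsilon}J(x,T,\psi+\epsilon\eta)\big|_{\epsilon=0}=0$ for all $\eta\in C_c^\infty(a,T)$. These variations do not even change $\psi(T)$. Let $t_x$ be the largest $t\in[a,T]$ such that $x$ is constant on $[a,t]$.

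**Theorem 2.** A kernel $\psi$ is stationary for $(x,T)$ if and only if
$$\partial_3L[x](t)=0\quad\text{for all }t\in(t_x,T].\tag{6}$$
Moreover:

1. Every stationary kernel satisfies (5).
2. If $L$ is convex in its third variable, a stationary kernel minimizes $J$, for the given $(x,T)$, among all kernels and all orders in $(0,1)$.
3. If $(x,T,\psi)$ is a local minimum of $J$, then $\partial_2L[x]=\partial_3L[x]=0$ on $(t_x,T]$. If also $T<b$, then $L[x](T)=0$.

*Proof.* For $\eta\in C^1$, the quotient $(\eta(r)-\eta(s))/(\psi(r)-\psi(s))$ is bounded. Hence, uniformly in $r$,
$$\frac d{d\epsilon}\,{}^CD_{a+}^{\alpha,\psi+\epsilon\eta}x(r)\Big|_{\epsilon=0}=-c_\alpha\int_a^r\frac{\eta(r)-\eta(s)}{(\psi(r)-\psi(s))^{1+\alpha}}\,x'(s)\,ds.\tag{7}$$
Let $Q$ be as in Theorem 1, with $c=0$, $S=\psi(T)$ and the continuous functions
$$z=\frac{x'}{\psi'}\circ\psi^{-1},\qquad p=\frac{\partial_3L[x]}{\psi'}\circ\psi^{-1}.$$
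Writing $\eta(r)-\eta(s)=\int_s^r\eta'$ and changing the order of integration, we obtain
$$\frac d{d\epsilon}J(x,T,\psi+\epsilon\eta)\Big|_{\epsilon=0}=-c_\alpha\int_a^T\eta'(t)\,Q(\psi(t))\,dt.\tag{8}$$
If $\psi$ is stationary, $Q$ is a.e. constant. The constant is zero, because $Q(t)=O(t^{1-\alpha})$ as $t\to0$. Theorem 1 now gives (6). Conversely, (6) implies $Q=0$.

On $[a,t_x]$ the Caputo derivative of $x$ is zero for every kernel and every order. Together with (6), this proves statements 1 and 2.

For statement 3, vary $x$ by $v\in C_c^\infty(t_x,T)$. The product $\partial_3L[x]\cdot{}^CD_{a+}^{\alpha,\psi}v$ vanishes on $[a,T]$, so $\int\partial_2L[x]\,v\,dt=0$ for all such $v$. The last assertion follows by varying $T$. ∎

Suppose that $L$ is strictly convex in its third variable. Then (6) determines the function ${}^CD_{a+}^{\alpha,\psi}x$. To count the optimal kernels, we must therefore decide how far $x$ and its derivative determine $\psi$.

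### 2.3 Equations with turning points

The linearization of this problem is a fractional equation whose leading coefficient vanishes wherever $x'$ does. Such equations are related to Volterra equations of the third kind; see [15] for a degeneracy at the initial point. Here the zeros are interior, and each one can either add a solution or impose a solvability condition.

**Lemma 1.** Let $A\in C^1[c,d]$ have only simple zeros $t_1,\dots,t_k$, all in $(c,d)$, with $k\ge1$. Let $B\in C[c,d]$ satisfy $B(t_j)\ne0$ for all $j$. Give $\mathcal D_{c,d}:=\{f\in L^2(c,d):Af\in H^\alpha_{c,d}\}$ its graph norm. Then
$$Mf:=Bf-D(Af)$$
is a Fredholm operator from $\mathcal D_{c,d}$ to $L^2(c,d)$, of index $\sum_j\operatorname{sgn}\left(A'(t_j)B(t_j)\right)$.

*Proof.* Replacing $D$ by $\Lambda$ is a compact perturbation. If $c<m<d$ and $A(m)\neq0$, extension by zero and restriction give an exact sequence
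$$0\to\mathcal D_{m,d}\to\mathcal D_{c,d}\to\mathcal D_{c,m}\to0.$$
For surjectivity, extend $Af$ slightly beyond $m$, cut it off and divide by $A$. The operator $M$ maps this sequence to the corresponding sequence of $L^2$ spaces. By the snake lemma, if two of the three operators are Fredholm, so is the third, and the indices add. We may therefore assume that $A$ has a single zero, located at $0$.

Write $A=tA_0$, $g=A_0f$ and $\kappa=B(0)/A'(0)$. Multiplication of $g$ by a continuous function that vanishes near $0$ is compact into $L^2$, since $tg\in H^\alpha$. By uniform approximation, so is multiplication by $B/A_0-\kappa$. It remains to consider
$$g\mapsto\kappa g-\Lambda(tg).$$
On $(-\infty,d')$ with $d'<0$, and on $(c',\infty)$ with $c'>0$, this operator has index zero. Indeed, in terms of $w=tg$ it is the sum of the isomorphism $-\Lambda$ and the compact map $w\mapsto\kappa w/t$. The splitting argument also applies to unbounded intervals, so we may compute the index on $\mathbb R$.

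After Fourier transformation the equation becomes
$$\kappa G-i(1+i\xi)^\alpha G'=H,\qquad H\in L^2(\mathbb R),$$
and every solution $G\in L^2$ corresponds to an element of the domain. Equivalently,
$$(G/E)'=i(1+i\xi)^{-\alpha}H/E,\qquad E(\xi):=\exp\left(-\frac{\kappa(1+i\xi)^{1-\alpha}}{1-\alpha}\right).$$
Here $|E|=e^{-\kappa\tau}$, where $\tau$ is even and satisfies $\tau\asymp\xi^{1-\alpha}$ and $\tau'\asymp\xi^{-\alpha}$ on $[1,\infty)$. The integral kernel $e^{-|\kappa||\tau(\xi)-\tau(\zeta)|}\tau'(\zeta)$ defines a bounded operator on $L^2(1,\infty)$. This follows from Schur's test, because
$$\tau'(\zeta)/\tau'(\xi)\le C\left(1+|\tau(\xi)-\tau(\zeta)|\right)^{\alpha/(1-\alpha)}.$$

If $\kappa>0$, integration outwards from $\pm1$ shows that every solution is in $L^2$. The operator is onto and its null space has dimension one. If $\kappa<0$, exactly one solution is square integrable near $+\infty$, and exactly one near $-\infty$. They are obtained by integrating from these ends, and they agree if and only if $\int_{\mathbb R}(1+i\xi)^{-\alpha}H/E\,d\xi=0$. The operator is then injective and its range has codimension one. ∎

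We also need to know how $D_\psi$ depends on the kernel.

**Lemma 2.** Let $a<c_0<T$. On the kernels of class $C^{1,1/4}$, the map $\psi\mapsto D_\psi$ is real analytic, with values in the bounded operators from $H^\alpha(a,T)$ to $L^2(c_0,T)$. The operator $D_\psi-(\psi')^{-\alpha}D$ is compact between these spaces.

*Proof.* Cutting off near $a$ shows that $D$ is bounded between these spaces. The function
$$m_\psi(t,s):=\psi'(s)\left(\int_0^1\psi'(s+\theta(t-s))\,d\theta\right)^{-1-\alpha}$$
depends analytically on $\psi$ in the Banach algebra $C^{1/4}([a,T]^2)$, and $m_\psi(t,t)=\psi'(t)^{-\alpha}$. By (1), $D_\psi f-(\psi')^{-\alpha}Df$ equals
$$\frac{\psi(t)^{-\alpha}-(\psi'(t)(t-a))^{-\alpha}}{\Gamma(1-\alpha)}f(t)+c_\alpha\int_a^t\frac{(f(t)-f(s))(m_\psi(t,s)-m_\psi(t,t))}{(t-s)^{1+\alpha}}\,ds.$$
The first coefficient depends analytically on $\psi$ in $C[c_0,T]$. By the Cauchy–Schwarz inequality, the integral is at most
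$$C\|m_\psi\|_{C^{1/4}}\left(\int_a^t\frac{|f(t)-f(s)|^2}{(t-s)^{1+3\alpha/2}}\,ds\right)^{1/2}.$$
Its $L^2$ norm is thus at most $C\|m_\psi\|_{C^{1/4}}\|f\|_{H^{3\alpha/4}}$. Both claims follow, since the integral is linear in $m_\psi$ and $H^\alpha$ embeds compactly in $H^{3\alpha/4}$. ∎

### 2.4 Kernels with the same derivative

Until the trajectory turns, both the order and the kernel are determined.

**Lemma 3.** Let $x\in C^1[a,d]$ with $x'\ne0$ on $(a,d)$. Let $\varphi,\psi\in\mathcal K_d$ and $\beta\in(0,1)$. If ${}^CD_{a+}^{\beta,\varphi}x={}^CD_{a+}^{\alpha,\psi}x$ on $[a,d]$, then $\beta=\alpha$ and $\varphi=\psi$.

*Proof.* We may assume $x'>0$ on $(a,d)$. If $\beta<\alpha$, the quotient of the two derivatives is $O((t-a)^{\alpha-\beta})$, which is impossible. By symmetry, $\beta=\alpha$.

Suppose that $\varphi-\psi$ has a positive maximum at $t$. Then $\varphi(t)-\varphi(s)\ge\psi(t)-\psi(s)$ for $s<t$, strictly for $s$ near $a$. So the two derivatives differ at $t$. Hence $\varphi\le\psi$, and by symmetry $\varphi=\psi$. ∎

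From now on we make the following assumption.

**(H)** The trajectory $x$ and the kernel $\psi_0$ belong to $C^\infty[a,T]$. The zeros of $x'$ in $(a,T]$ are $t_1<\dots<t_k<T$, with $k\ge0$. The function $u:={}^CD_{a+}^{\alpha,\psi_0}x$, which is smooth on $(a,T]$, satisfies $x''(t_j)u'(t_j)\ne0$ for all $j$.

Define
$$\mathcal M_T:=\left\{\psi\in\mathcal K_T:{}^CD_{a+}^{\alpha,\psi}x=u\right\},\qquad N(T):=\sum_{j=1}^k\operatorname{sgn}\left(x''(t_j)u'(t_j)\right).$$
Thus $N(T)$ counts the vertical tangents of the plane curve $(x,u)$, with sign $+$ where the curve turns clockwise and sign $-$ otherwise.

By Lemma 3, $\mathcal M_T=\{\psi_0\}$ if $k=0$. In the proofs below we assume $k\ge1$ and fix $a<c_0<c<t_1$. Every $\psi\in\mathcal M_T$ then equals $\psi_0$ on $[a,t_1]$.

**Lemma 4.** Under (H), $\mathcal M_T\subset H^2(a,T)$.

*Proof.* Let $\psi\in\mathcal M_T$, $h:=\psi^{-1}$, $S:=\psi(T)$ and $c_*:=\psi(c)$. The function $h$ is smooth on $[0,\psi(t_1)]$. Take a smooth $\chi$ equal to $0$ near $[a,c]$ and to $1$ near $[t_1,T]$. Put $X:=\chi x$ and $U:=\chi u$. Then
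$$D(X\circ h)-U\circ h\in C^\infty[0,S].\tag{9}$$
This is clear to the left of $\psi(t_1)$. Near $[\psi(t_1),S]$, the difference is minus the Caputo derivative of $((1-\chi)x)\circ h$, evaluated away from the support of that function.

Let $\Delta^2$ be the backward second difference with small step $\epsilon$. On $(c_*,S)$, set
$$f:=(\chi\circ h)\Delta^2h,\qquad A:=x'\circ h,\qquad B:=u'\circ h,\qquad h_j(s):=\frac{h(s)-h(s-j\epsilon)}\epsilon .$$
Taylor's formula gives $\Delta^2(U\circ h)=Bf+O(\epsilon^2)$ uniformly, and $\Delta^2(X\circ h)=Af+R$, where
$$R=((\chi'x)\circ h)\,\Delta^2h+\epsilon^2(G_2h_2^2-2G_1h_1^2),\qquad G_j:=\int_0^1(1-\theta)X''(h-\theta\epsilon h_j)\,d\theta.$$
The first term of $R$ is $O(\epsilon^2)$ in $C^1$, the $G_j$ are bounded in $C^1$, and $R$ vanishes in a fixed neighbourhood of $c_*$. Applying $\Delta^2$ to (9), we get
$$Mf=DR+O(\epsilon^2),$$
with $M$ as in Lemma 1.

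Since $M$ is Fredholm, there are finitely many $\theta_i\in C_c^\infty(c_*,S)$, independent of $\epsilon$, such that
$$\|f\|_{L^2}\le C\|Mf\|_{L^2}+\sum_i\left|\int f\theta_i\right|.$$
The last terms are $O(\epsilon^2)$, as one sees by moving $\Delta^2$ onto the smooth functions $(\chi\circ h)\theta_i$.

Suppose that $h'\in H^\gamma$ with $0\le\gamma\le\alpha$; this holds for $\gamma=0$. Each $h_j$ is a multiple of an average of $h'$ at scale $\epsilon$, so $\|h_j\|_\infty\le C$ and $\|h_j\|_{H^\alpha}\le C\epsilon^{\gamma-\alpha}$. Therefore $\|R\|_{H^\alpha}\le C\epsilon^{2+\gamma-\alpha}$, and
$$\|\Delta^2h\|_{L^2(2\epsilon,S)}\le C\epsilon^{2+\gamma-\alpha}.$$
Such a bound implies $h\in H^\sigma$ for all $\sigma<2+\gamma-\alpha$, and $h\in H^2$ if $\gamma=\alpha$ (see [9, Chapter 2]). Each application thus improves the regularity of $h'$ by any amount less than $1-\alpha$. After finitely many steps we can take $\gamma=\alpha$. Then $h\in H^2$, and so $\psi\in H^2$. ∎

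The next theorem requires no transversality assumption beyond (H). A turning point of negative sign obstructs the linearized equation locally, by Lemma 1, but Theorem 1 removes the obstruction on the whole interval. This is analogous to the automatic transversality found by Henry [12] and Angenent [4] for scalar parabolic equations.

**Theorem 3.** Under (H), $\mathcal M_T$ is a real analytic submanifold of $H^2(a,T)$, of dimension $N(T)$ at each of its points. In particular, $N(T)\ge0$.

*Proof.* Write $\Phi(\psi):={}^CD_{a+}^{\alpha,\psi}x$. For a kernel $\psi\in H^2$, put
$$z_\psi:=\frac{x'}{\psi'},\qquad w_\psi:=\frac{z_\psi'}{\psi'}=\frac{x''}{(\psi')^2}-\frac{x'\psi''}{(\psi')^3},\qquad q_\psi:=\frac{\Phi(\psi)'}{\psi'}.$$
Then $q_\psi=D_\psi z_\psi=z_\psi(a)\psi^{-\alpha}/\Gamma(1-\alpha)+I_{a+}^{1-\alpha,\psi}w_\psi$. Hence
$$q_\psi'=\psi'\left(D_\psi w_\psi-c_\alpha z_\psi(a)\psi^{-1-\alpha}\right)\tag{10}$$
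whenever either side is locally square integrable on $(a,T]$. We use the following spaces, with their graph norms:
$$\mathcal D:=\{f\in L^2(c,T):x'f\in H^\alpha_{c,T}\},\qquad\mathcal X:=\{\eta\in H^2_{c,T}:\eta''\in\mathcal D\}.$$
Note that $\mathcal X\subset\mathcal D$, and that $\eta\mapsto\eta''$ is an isomorphism from $\mathcal X$ onto $\mathcal D$.

**Step 1: $\mathcal M_T\subset\psi_0+\mathcal X$, and the topologies of $H^2$ and $\mathcal X$ agree on $\mathcal M_T$.** For $\psi\in\mathcal M_T$, Lemma 4 and (10) give
$$D_\psi(w_\psi-w_{\psi_0})=\frac1{\psi'}\left(\frac{u'}{\psi'}\right)'+c_\alpha z_{\psi_0}(a)\psi^{-1-\alpha}-D_\psi w_{\psi_0}.$$
The function $w_\psi-w_{\psi_0}$ vanishes on $(a,t_1)$. By Lemma 2, the right-hand side depends continuously on $\psi\in H^2$ as an element of $L^2(c,T)$. So does the isomorphism $D_\psi:H^\alpha_{c,T}\to L^2(c,T)$. Thus $w_\psi$ belongs to $H^\alpha$ and depends continuously on $\psi\in\mathcal M_T$. The same holds for $x'\psi''=\psi'x''-(\psi')^3w_\psi$, which proves the claim.

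**Step 2: analyticity.** The kernels form an open subset of $\psi_0+\mathcal X$. On this subset, $\psi\mapsto w_\psi\in H^\alpha$ is analytic and $q_\psi(c_0)$ is constant. By (10) and Lemma 2, $\psi\mapsto q_\psi\in H^1(c_0,T)$ is analytic. Since $\Phi(\psi)'=\psi'q_\psi$, and $\Phi(\psi)=u$ on $[a,c]$, the map $\Phi$ is analytic with values in $u+H^2_{c,T}$.

**Step 3: the index.** Fix $\psi\in\mathcal M_T$, and drop the subscripts of $z,w,q$. Define
$$\mathcal L:\mathcal D\to L^2(c,T),\qquad\mathcal Lf:=qf-D_\psi(zf).$$
By (1) and (7), the differential $d\Phi(\psi)$ is the restriction of $\mathcal L$ to $\mathcal X$. By Lemma 2, up to a compact operator,
$$\mathcal L(\psi'g)=(\psi')^{-\alpha}\left((\psi')^\alpha u'g-D(x'g)\right).$$
Lemma 1 shows that $\mathcal L$ is Fredholm of index $N(T)$.

Next, differentiate
$$\Phi(\psi)''=\psi''q+(\psi')^2\left(D_\psi w-c_\alpha z(a)\psi^{-1-\alpha}\right)$$
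in a direction $\eta\in\mathcal X$, and denote variations by a dot. We have $\dot w=-x'\eta''/(\psi')^3+\omega\eta'$, with a fixed $\omega\in H^\alpha$. The following maps on $\mathcal X$ are compact:

- $\eta\mapsto\omega\eta'\in H^\alpha$, by approximation of $\omega$ with smooth functions;
- $\eta\mapsto\dot q\in C[c,T]$, by Step 2;
- the inclusion into $C^{1,1/4}$, which by Lemma 2 also controls the variation of $D_\psi$.

Therefore, up to a compact operator,
$$(d\Phi(\psi)\eta)''=q\eta''-(\psi')^2D_\psi\left(\frac{x'\eta''}{(\psi')^3}\right)=(\psi')^2\mathcal L\left(\frac{\eta''}{(\psi')^2}\right).$$
So $d\Phi(\psi):\mathcal X\to H^2_{c,T}$ is also Fredholm of index $N(T)$.

**Step 4: $\mathcal L$ is onto.** Use $\psi(t)$ as the independent variable, keeping the names $z$ and $q$. Then $\mathcal Lf=qf-D(zf)$ on $(c_*,S):=(\psi(c),\psi(T))$. By Step 1, $z\in H^{1+\alpha}(0,S)\subset C^{(1+\alpha)/2}[0,S]$. The commutator $f\mapsto D(zf)-zDf$ has the integral kernel $c_\alpha(z(r)-z(s))(r-s)^{-1-\alpha}$, and so it is bounded on $L^2$.

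Let $p\in L^2(c_*,S)$ be orthogonal to the range of $\mathcal L$. Then there is $g\in L^2$ with
$$\int zp\,Df=\int gf\quad\text{for all }f\in H^\alpha_{c_*,S}.$$
Taking $f=I^\alpha\theta$ with $\theta\in L^2(c_*,S)$ arbitrary, we see that $zp$ is the right fractional integral of $g$ of order $\alpha$. Young's inequality gives $zp\in L^{2/(1-\alpha)}$. Moreover,
$$|z(s)p(r)|\le|z(r)p(r)|+C(r-s)^{(1+\alpha)/2}|p(r)|.$$
Extending $p$ by zero, we find that the integral in (2) is at most
$$\frac1\alpha\int_t^{t+\epsilon}\frac{|z(r)p(r)|}{(r-t)^{\alpha}}\,dr+C\epsilon^{(1-\alpha)/2}\|p\|_{L^1}.$$
By Hölder's inequality this is $O(\epsilon^{(1-\alpha)/2})$, uniformly in $t$. Thus (2) holds.

For $\eta\in C^1[0,S]$ vanishing on $[0,c_*]$, the computation leading to (8) gives
$$0=\int_{c_*}^Sp\,\mathcal L\eta=-c_\alpha\int_{c_*}^S\eta'Q.$$
So $Q=0$ a.e. on $(c_*,S)$. Since $z$ has no zeros in $(0,c_*)$, Theorem 1 yields $p=0$. The range of $\mathcal L$ is closed, and hence $\mathcal L$ is onto.

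**Step 5: conclusion.** By Steps 3 and 4,
$$\dim\ker d\Phi(\psi)\le\dim\ker\mathcal L=N(T)=\operatorname{ind}d\Phi(\psi).$$
Hence $d\Phi(\psi)$ is onto, and its null space has dimension $N(T)$. By the analytic implicit function theorem, $\mathcal M_T$ is an $N(T)$-dimensional submanifold of $\psi_0+\mathcal X$. By Step 1, its inclusion in $H^2$ is an embedding. ∎

Combining Theorems 2 and 3 answers our question.

**Corollary 1.** Let $L$ be strictly convex in its third variable. Let $\psi_0$ be stationary for $(x,T)$, and assume (H). Then the stationary kernels are exactly the global minimizers of $J(x,T,\cdot)$, and they form the manifold $\mathcal M_T$ of dimension $N(T)$.

We do not determine the number of components of $\mathcal M_T$. If $N(T)=0$ and $k>0$, the conclusion is that each kernel in $\mathcal M_T$ is isolated in the $H^2$ norm.

### 2.5 Dependence on the terminal time

The first turning point always has positive sign, by the extremum principle for fractional derivatives (cf. [6, 13]). Theorem 3 gives a rule for all the later ones: in every initial segment, at least half of the signs are positive. There is no other restriction on the signs.

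**Theorem 4.** Let $\varepsilon_1,\dots,\varepsilon_k\in\{-1,1\}$, $n_0:=0$ and $n_j:=\varepsilon_1+\dots+\varepsilon_j$. There exists a pair $(x,\psi_0)$ satisfying (H) on $[a,b]$, with $k$ turning points and $\operatorname{sgn}(x''(t_j)u'(t_j))=\varepsilon_j$, if and only if $n_j\ge0$ for all $j$. For such a pair, $\dim\mathcal M_T=n_j$ when $t_j<T<t_{j+1}$, where $t_0:=a$ and $t_{k+1}:=b$.

*Proof.* Necessity and the last assertion follow from Theorem 3, applied on $[a,T]$.

For sufficiency, take $\psi_0(t)=t-a$. If $x'$ has simple zeros and has sign $(-1)^j$ on $(t_j,t_{j+1})$, then (1) gives
$$\operatorname{sgn}\left(x''(t_j)u'(t_j)\right)=(-1)^{j-1}\operatorname{sgn}\int_a^{t_j}\frac{x'(s)}{(t_j-s)^{1+\alpha}}\,ds.\tag{11}$$
We first replace $x'$ by point masses. We construct $a<s_0<t_1<s_1<\dots<t_k<s_k<b$ and $m_i>0$, and put
$$G_j(t):=\sum_{i=0}^j(-1)^im_i(t-s_i)^{-1-\alpha}.$$
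At stage $j$ we require points $s_j<r_0<\dots<r_{n_j}<b$ with $\operatorname{sgn}G_j(r_l)=(-1)^{j+l}$. For $j=0$ this is immediate.

Given stage $j$, let $l=0$ if $\varepsilon_{j+1}=1$, and $l=1$ if $\varepsilon_{j+1}=-1$. In the second case $n_j\ge1$, so $r_l$ exists. Put $t_{j+1}:=r_l$. Then
$$(-1)^j\operatorname{sgn}G_j(t_{j+1})=\varepsilon_{j+1}.\tag{12}$$
Choose $r_l'$ slightly to the right of $r_l$, where $G_j$ still has the same sign, and choose $s_{j+1}\in(r_l,r_l')$. Take $m_{j+1}$ so small that $G_{j+1}$ and $G_j$ have the same signs at $r_l',r_{l+1},\dots,r_{n_j}$. If $l=1$, these are the points required at stage $j+1$. If $l=0$, we add a first point just to the right of $s_{j+1}$, where the new term dominates and the sign is $(-1)^{j+1}$.

Finally, let $\phi_\delta\ge0$ be a smooth approximate identity supported in $[-\delta,\delta]$, and set
$$x'(t):=\sum_{i=0}^k(-1)^im_i\phi_\delta(t-s_i)+\delta\prod_{j=1}^k(t_j-t).$$
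For small $\delta>0$, this function has sign $(-1)^j$ on $(t_j,t_{j+1})$, and its zeros $t_1,\dots,t_k$ are simple. As $\delta\to0$, the integral in (11) tends to $G_{j-1}(t_j)$. The result follows from (12). ∎

### 2.6 Examples

**Example 1.** Let $x(0)=0$ and
$$J(x,T,\psi):=\int_0^T\left[\left({}^CD_{0+}^{\alpha,\psi}x(t)\right)^2+(x(t)-1)^2+t^2-2\right]dt.$$
At a local minimum, Theorem 2 gives ${}^CD_{0+}^{\alpha,\psi}x=0$, and so $x=0$ on $[0,T]$. But then the first variation in the direction $v(t)=t$ equals $-T^2\ne0$. With the kernel free, this problem has no local minimum with $T>0$.

**Example 2.** Let $a=0$, $\psi_0(t)=t$ and
$$x^*(t):=\tfrac32t-\tfrac54t^2+\tfrac13t^3,\qquad u:={}^CD_{0+}^{\alpha,\psi_0}x^*.$$
For $0<\tau<b$ and $x(0)=0$, consider
$$J(x,T,\psi):=\int_0^T\left[(x(t)-x^*(t))^2+\left({}^CD_{0+}^{\alpha,\psi}x(t)-u(t)\right)^2+t^2-\tau^2\right]dt.$$
Its global minimizers are the triples with $T=\tau$, $x=x^*$ on $[0,\tau]$, and $\psi|_{[0,\tau]}\in\mathcal M_\tau$.

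The turning points of $x^*$ are $1$ and $3/2$, where its second derivative equals $-1/2$ and $1/2$. Also,
$$\Gamma(3-\alpha)\,t^\alpha u'(t)=\tfrac32(2-\alpha)(1-\alpha)-\tfrac52(2-\alpha)t+2t^2 .$$
The right-hand side equals $\frac12\alpha(3\alpha-4)<0$ at $t=1$, and $\frac32\alpha\left(\alpha-\frac12\right)$ at $t=3/2$. Lemma 3 and Theorem 3 give the following.

| Terminal time and order | Optimal kernels on $[0,\tau]$ |
|---|---|
| $\tau\le1$ | only $\psi(t)=t$ |
| $1<\tau<3/2$ | a manifold of dimension $1$ |
| $\tau>3/2$ and $\alpha>1/2$ | a manifold of dimension $2$ |
| $\tau>3/2$ and $\alpha<1/2$ | a discrete subset of $H^2$ |

Thus a longer horizon can destroy the uniqueness of the optimal kernel, and a still longer one can restore it locally.
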